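# Output-Sensitive Model Generation for Black Box Real-Time Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

The task dependencies of a black box real-time system can be learned from a trace in which the senders and receivers of messages are hidden. Feng, Wang, Zheng, Kanajan and Seshia proved that finding all most specific dependency hypotheses is NP-hard, and gave an exponential algorithm. We formalize their matching rule and measure the running time against the number $t$ of tasks and the quantity $N$, the length of the trace plus the number of most specific hypotheses.

We give an exact deterministic algorithm that runs in time $N^{O(\log t/\log\log t)}$. For any fixed $\delta>0$, it can be tuned to run in time polynomial in $N$ when $t\le(\log N)^{1-\delta}$. Under the Exponential Time Hypothesis (ETH), the exponent $\log t/\log\log t$ is optimal up to a constant factor for every regularly growing bound on $t$ between $(\log N)^{1+\delta}$ and $2^{\sqrt{\log N\log\log N}}$. These upper and lower bounds also hold for hypergraph dualization on $t$ vertices, where they refine the recently established exponent $\sqrt{\log N/\log\log N}$.

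## 1. Introduction

An integrator who builds an embedded system from supplied components often cannot inspect them. The available evidence is a log of when tasks ran and when messages crossed a bus. Timing analysis benefits from knowing which tasks depend on which, but the log usually admits several answers.

Feng et al. [3] cast this as a learning problem, whose solution is the set of all most specific hypotheses that match the trace. They proved the problem NP-hard, and gave an exponential exact algorithm and a polynomial heuristic. Their reduction inspects the entire solution set, which can be exponentially large. It therefore leaves open how hard the problem is relative to the size of its answer, and how the difficulty depends on the number of tasks.

In this paper we address both questions. Let $t$ be the number of tasks, and let $N$ be the length of the trace plus the number of most specific hypotheses. The table shows some cases of Theorems 1 and 4, with $a$ a positive constant. An entry $N^{\Theta(g)}$ means that time $N^{O(g)}$ is achieved unconditionally and that time $N^{o(g)}$ is impossible under ETH.

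| Bound on $t$ | Running time |
|---|---|
| $(\log N)^a$, $a<1$ | $N^{O(1)}$ |
| $(\log N)^a$, $a>1$ | $N^{\Theta(\log\log N/\log\log\log N)}$ |
| $2^{(\log N)^a}$, $a\le 1/2$ | $N^{\Theta((\log N)^a/\log\log N)}$ |
| none | $N^{\Theta(\sqrt{\log N/\log\log N})}$ |

The upper bounds allow any number of overlapping tasks and messages. The lower bounds need only one message per period.

Later work on trace mining includes [6], but the closest results concern *hypergraph dualization*, the problem of listing minimal hitting sets. Fredman and Khachiyan [4] solved it in time $N^{O(\log N/\log\log N)}$, where $N$ is the combined input and output size. Elbassioni, Gajjala and Ray [2] improved this to $N^{O(\sqrt{\log N/\log\log N})}$, matching the ETH lower bound of Kobayashi, Kurita and Wasa [8]. The last row of the table transfers these two results to traces. Our link between traces and dualization adapts known methods for enumeration in several matroids [9, 1].

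The other rows need more. Our search follows [2] in using a fixed variable order, multiplicative weights, witnesses for forced choices, and completion by unions of sets. Their bound of $O(\log N)$ forced choices already implies time $N^{O(\log n)}$ on $n$ variables, and their refined search also uses a log-loss analysis. Related ideas appear in [5, 12]. We add a weight update scaled to the frequency of a variable, and a separate threshold for each of the two set families. These yield the exponent $\log n/\log\log n$ and the polynomial case.

Our hardness proof modifies the polynomial-evaluation construction of [8], also used by Mary [10]. That construction gives each constraint its own evaluation point, and forces only a constant exponent when $t$ is a fixed power of $\log N$. We let many clauses share a point of a much smaller field.

## 2. The Learning Problem

This section restates the problem of [3] in the precise form that our proofs need. All logarithms have base 2, and asymptotic bounds assume $t\ge4$.

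### 2.1. Model of Computation

A system has a set $T$ of $t$ tasks. Let $P$ be the set of ordered pairs of distinct tasks. A *trace* $I$ lists $T$ and a sequence of *periods*. In each period, a task runs at most once and a pair in $P$ carries at most one message. The period records a start time and a later end time for each message and each task that runs.

A message is sent after its sender ends and arrives before its receiver starts. The *candidate pairs* of a message $m$ are therefore

$$C(m)=\{(s,r)\in P:\ s,r\text{ run in the period of }m,\ \mathrm{end}(s)\le \mathrm{start}(m),\ \mathrm{end}(m)\le\mathrm{start}(r)\}.$$

### 2.2. Basic Definitions

As in [3], we use Mitchell's framework of ordered hypotheses [11].

**Definition 1 (Hypotheses).** A dependency value consists of a *forward*, a *backward* and a *conditional* bit:

| $\parallel$ | $\rightarrow$ | $\leftarrow$ | $\leftrightarrow$ | $\rightarrow^?$ | $\leftarrow^?$ | $\leftrightarrow^?$ |
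|---|---|---|---|---|---|---|
| 000 | 100 | 010 | 110 | 101 | 011 | 111 |

Values are ordered bitwise by $\sqsubseteq$. A *hypothesis* is a function $d$ from $T\times T$ to these values. Hypotheses are ordered pointwise, and smaller ones are *more specific*.

**Definition 2 (Matching).** A hypothesis $d$ *matches* a period if the following hold.

1. The messages of the period can be assigned distinct candidate pairs so that each assigned pair $(s,r)$ has ${\rightarrow}\sqsubseteq d(s,r)$ and ${\leftarrow}\sqsubseteq d(r,s)$.
2. If $d(s,r)\in\{\rightarrow,\leftarrow,\leftrightarrow\}$ and $s$ runs in the period, then so does $r$.

Matching is described informally in [3]. Condition 1 expresses the sender-receiver assumptions made there, and condition 2 expresses the test for conditional dependencies.

### 2.3. Problem Formulation

**Definition 3 (Learning problem).** Given $I$, list the set $D^*$ of minimal hypotheses among those that match every period. We put $N=|I|+|D^*|$, where $|I|$ is the encoding length of $I$.

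**Definition 4 (Feasible sets).** A set $E\subseteq P$ *explains* a period if the messages of the period can be assigned distinct candidate pairs from $E$. It is *feasible* if it explains every period.

Each $E\subseteq P$ defines a hypothesis $d_E$. The forward bit of $d_E(s,r)$ is set if $(s,r)\in E$, and the backward bit is set if $(r,s)\in E$. The conditional bit is set if one of these two is set and some period runs $s$ without $r$. Lemma 1 shows that $D^*$ consists of the hypotheses $d_E$ of the inclusion-minimal feasible sets.

**Definition 5 (Gap).** Let $F_0,F_1$ be families of subsets of $\{1,\dots,n\}$ that are *cross-intersecting*: each member of $F_0$ meets each member of $F_1$. A *gap* is a set that meets every member of $F_0$ and contains no member of $F_1$.

We identify sets with strings $x\in\{0,1\}^n$. Thus $x$ is a gap exactly when, for both $c\in\{0,1\}$, it is not identically $c$ on any member of $F_c$.

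## 3. The Exchange Algorithm

The algorithm keeps a list of minimal feasible sets. It obtains a new one by removing a pair from a listed set and searching for a gap that repairs the damage.

### 3.1. Exchanging Pairs

Feasibility can be tested in polynomial time by bipartite matching. For feasible $E$, let $\mathrm{Shrink}(E)$ be a minimal feasible subset, found by deleting pairs one at a time. We write $E-e$ and $E+f$ for deletion and insertion of a pair.

Suppose that $E$ explains period $i$ and $E-e$ does not. The *repair set* is

$$R_i(E,e)=\{f\in P:\ E-e+f\text{ explains } i\}.$$

If $P$ is infeasible, the algorithm returns the empty list. Otherwise it starts with $\mathcal L=\{\mathrm{Shrink}(P)\}$ and repeats the following round.

1. For each $E\in\mathcal L$ and $e\in E$, form two families on the ground set $P-e$, without duplicates:
$$F_0=\{R_i(E,e)-e:\ E-e\text{ does not explain } i\},\qquad F_1=\{E'\setminus E:\ E'\in\mathcal L,\ e\notin E'\}.$$
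2. Search these instances for a gap. On finding a gap $X$ for $(E,e)$, add $\mathrm{Shrink}((E-e)\cup X)$ to $\mathcal L$ and begin a new round.
3. If no instance has a gap, stop.

Whenever a set $E$ enters $\mathcal L$, the algorithm outputs $d_E$.

### 3.2. Searching for a Gap

The search takes cross-intersecting families $F_0,F_1$ and two integer parameters $K_0,K_1\ge10$. For $c\in\{0,1\}$, put

$$\ell_c=\lceil\log(n+|F_c|+1)\rceil,$$

and let $\rho_c$ be the least integer with $(K_c/5)^{\rho_c}>n$.

The search traverses a binary tree whose nodes are strings $y=y_1\cdots y_{j-1}$. The root is the empty string. Some assigned coordinates $u$ are *marked* and carry an integer *bonus* $g_u\ge1$. Children inherit marks and bonuses. Let $S_c$ be the set of marked coordinates with value $c$, and call $\Lambda_c=\sum_{u\in S_c}g_u$ the *load* of side $c$.

A set $A\in F_c$ has weight $w_c(A)=0$ if $y$ assigns $1-c$ to one of its coordinates. Otherwise its weight is

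$$w_c(A)=2^{\sum_{u\in A\cap S_c}g_u}.$$

Put $W_c=1+\sum_{A\in F_c}w_c(A)$. A node is a *leaf* if it has length $n$, or if $\Lambda_c\ge K_c\ell_c$ for some $c$.

**Branching.** Every other node has two children, given by $y_j=0$ and $y_j=1$. At such a node compute the frequencies

$$\alpha_c=\frac1{W_c}\sum_{A\in F_c,\ j\in A}w_c(A),$$

and choose a side $c$ that minimizes $K_c\alpha_c$.

- If $K_c\alpha_c>1/2$, the node is *heavy*, and neither child marks $j$.
- Otherwise the node is *light*. Let $g$ be the largest integer in $\{1,\dots,\ell_c\}$ with $2^gK_c\alpha_c\le1$. The child $y_j=c$ marks $j$ with bonus $g$. The *plain* child $y_j=1-c$ does not mark it.

**Completion.** At a leaf of length $n$, test whether $y$ is a gap. At a leaf with $\Lambda_c\ge K_c\ell_c$, go through all subfamilies $\mathcal B\subseteq F_{1-c}$ with at most $\rho_c$ members. For each, give value $1-c$ to the unassigned coordinates in $\bigcup\mathcal B$, give value $c$ to the other unassigned coordinates, and test the result.

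The search returns the first gap it finds. If all tests fail, it reports that none exists.

### 3.3. A Simple Example

Consider four tasks and three periods, with events occurring one after another:

$$t_1\,m\,t_2\,m\,t_4,\qquad t_1\,m\,t_3\,m\,t_4,\qquad t_1\,m\,m\,t_2\,t_3\,m\,m\,t_4.$$

Each $m$ is a separate message. Write $12$ for $(t_1,t_2)$, and so on. The first period needs two of $12,14,24$, and the second needs two of $13,14,34$. The third needs any four of these five pairs. The minimal feasible sets are thus the five four-element subsets. Their hypotheses are exactly the tables $d_{81},\dots,d_{85}$ in [3, Section 3.3].

Suppose the algorithm starts with $E=\{12,13,24,34\}$ and removes $e=12$. The first and third periods become unexplained, and both have repair set $\{12,14\}$. Hence $F_0=\{\{14\}\}$ and $F_1=\varnothing$. The gap $\{14\}$ yields the new set $\{13,14,24,34\}$.

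## 4. Properties of the Algorithm

**Lemma 1.** The map $E\mapsto d_E$ is a bijection from the minimal feasible sets to $D^*$.

*Proof.* By construction, $E\subseteq E'$ if and only if $d_E\sqsubseteq d_{E'}$. Each $d_E$ satisfies condition 2 of Definition 2 in all periods. It satisfies condition 1 in all periods exactly when $E$ is feasible. It remains to show that every hypothesis $d$ matching the trace lies above some $d_E$ with $E$ feasible.

Let $E=\{(s,r)\in P: {\rightarrow}\sqsubseteq d(s,r),\ {\leftarrow}\sqsubseteq d(r,s)\}$. This set is feasible by condition 1, and every forward or backward bit of $d_E$ is set in $d$. If $d_E(s,r)$ is conditional, then $d(s,r)\ne{\parallel}$ and some period runs $s$ without $r$. Condition 2 then makes $d(s,r)$ conditional. Hence $d_E\sqsubseteq d$. □

We use ETH in the following form, which is equivalent to the usual one by the sparsification lemma [7]: for some $\eta>0$, satisfiability of 3-CNF formulas with $k$ clauses cannot be decided in time $O(2^{\eta k})$. All algorithms are deterministic.

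Call an integer function $f$ *regular* if it is nondecreasing, $f(L)$ is computable in time polynomial in $L$, and $f(2L)=O(f(L))$.

**Theorem 1 (Hardness).** Assume ETH. The following hold even for traces with one message per period, in which tasks run one at a time in a fixed order.

(a) No algorithm lists $D^*$ in time $2^{o(t)}N^{O(1)}$.

(b) Fix $\delta>0$ and a regular $f$ with $f(L)=O(\sqrt{L\log L})$ and $f(L)\ge(1+\delta)\log L$ for large $L$. Write $f_N=f(\lceil\log N\rceil)$. No algorithm lists $D^*$ in time $N^{o(f_N/\log f_N)}$ on all traces with $\log t\le f_N$.

*Proof.* Let $\varphi$ be a 3-CNF formula with $k$ nonempty clauses. Let $b\ge2$ be an integer to be chosen later, and put

$$\sigma=\frac{k\log b}{b}+\frac{b^2}{\log b}+\log k.$$

*The trace.* Divide the variables into $p=\lceil3k/b\rceil$ blocks of size $b$, adding unused variables as needed. Choose a prime $q$ with $b^3\le q\le2b^3$, and let $h=\lceil b/\log b\rceil$. Since $q^h\ge2^b$, we can give the assignments $a\in\{0,1\}^b$ distinct polynomials $\pi_a$ of degree less than $h$ over $\mathbb F_q$. Give each clause $C$ a point $z_C\in\mathbb F_q$, using each point at most $\lceil k/q\rceil$ times.

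There is a task $(j,a)$ for each block $j$ and assignment $a$ to that block, and one further task $\tau$. Thus $t=p2^b+1$. For each clause $C$ and vector $\xi\in\mathbb F_q^p$, let

$$Z_{C,\xi}=\{(j,a):\ a\text{ makes a literal of }C\text{ in block }j\text{ true, or }\pi_a(z_C)\ne\xi_j\}.$$

Create a period that runs the tasks of $Z_{C,\xi}$ in a fixed global order, then sends one message, and then runs $\tau$. There are $kq^p$ periods, and the trace can be built in time $2^{O(\sigma)}$. Its minimal feasible sets are the sets $X\times\{\tau\}$, where $X$ is a minimal hitting set of all the $Z_{C,\xi}$.

*The hitting sets.* For a fixed clause $C$, a set $X$ meets $Z_{C,\xi}$ for every $\xi$ if and only if at least one of the following holds:

- $X$ contains a task whose assignment makes a literal of $C$ true;
- $X$ contains tasks $(j,a)$ and $(j,a')$ with $\pi_a(z_C)\ne\pi_{a'}(z_C)$.

Either condition clearly suffices. If both fail, let $\xi_j$ be the common value of $\pi_a(z_C)$ over all $(j,a)\in X$, chosen arbitrarily if there is no such task. Then $X$ misses $Z_{C,\xi}$. We say that the one or two tasks in these conditions *settle* $C$.

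A hitting set with at most one task per block is therefore a partial assignment satisfying $\varphi$. Conversely, a satisfying assignment gives such a hitting set, and hence a minimal one. So $\varphi$ is satisfiable exactly when some minimal hitting set has at most one task per block. By Lemma 1, this can be read from $D^*$.

Suppose that $\varphi$ is unsatisfiable. Each minimal hitting set $X$ then has two tasks in one block. Their polynomials agree at no more than $h-1$ points, so these tasks settle all but at most $(h-1)\lceil k/q\rceil$ clauses. Each remaining clause is settled by at most two tasks of $X$. Minimality gives $|X|\le R$, where $R=2h\lceil k/q\rceil$. Consequently,

$$|D^*|\le\sum_{r\le R}\binom{p2^b}{r}\le2^{bR}(1+2^{-b})^{p2^b}\le2^{bR}\exp(p).$$

Since $bR\le(4b^2/\log b)(k/b^3+1)=O(\sigma)$, we obtain

$$N\le2^{O(\sigma)}\quad\text{whenever }\varphi\text{ is unsatisfiable},\tag{1}$$

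with an absolute constant in the exponent.

*Deciding satisfiability.* Suppose that an algorithm as in (a) or (b) exists, and fix $\varepsilon>0$. We will choose $b$ so that, for large $k$, the construction takes at most $2^{\varepsilon k}$ steps, and so does the algorithm if $\varphi$ is unsatisfiable. Run the algorithm for that many steps. If it halts, read the answer from $D^*$. Otherwise answer "satisfiable". This decides $\varphi$ in time $2^{O(\varepsilon k)}$, contradicting ETH for small $\varepsilon$.

*Part (a).* Take $b$ to be a large constant. Then $t=O(k)$, so $2^{o(t)}=2^{o(k)}$. Also $\sigma/k$ tends to $(\log b)/b$, which can be made arbitrarily small. By (1), both time requirements hold.

*Part (b).* Put $\gamma=\delta/(2+2\delta)$ and $b(L)=\lfloor\gamma f(L)\rfloor$. Choose the least $L$ with $b(L)\ge4$ and $L\,b(L)/\log b(L)\ge k$, and let $b=b(L)$. Both $L$ and $b$ tend to infinity with $k$. Minimality of $L$ and regularity of $f$ give

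$$k=\Theta(Lb/\log b).$$

In particular, $L=o(k)$. Since $b=O(\sqrt{L\log L})$, we have $b^2/\log b=O(L)$, and therefore $\sigma=O(L)$.

For large $k$ we have $p\le3L/\log b+1\le L-1$. Thus

$$\log t\le\log L+b\le\Big(\frac1{1+\delta}+\gamma\Big)f(L)\le f(L).$$

Repeat a period until $|I|\ge2^L$. This leaves $D^*$ unchanged and ensures $\log t\le f_N$. The construction takes time $2^{O(L)}=2^{o(k)}$.

If $\varphi$ is unsatisfiable, then $\log N=\Theta(L)$ by (1), and $f_N=\Theta(b)$ by regularity. The algorithm then takes time $2^{o(Lb/\log b)}=2^{o(k)}$, as required. □

We turn to the upper bounds, beginning with the weights in the gap search.

**Lemma 2.** Consider the path from the root to any node, and fix $c\in\{0,1\}$. At that node, $\Lambda_c\le2K_c\ell_c$ and

$$\log W_c+\sum\alpha_c\le5\ell_c.$$

The sum is over the steps of the path that assign $1-c$, with $\alpha_c$ evaluated just before the step.

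*Proof.* Before any step the load is below $K_c\ell_c$, and a step adds at most $\ell_c$. This proves the first claim. Since bonuses are at least 1, it also gives $|S_c|\le2K_c\ell_c$.

At the root, $\log W_c\le\ell_c$. There are three kinds of step.

- Assigning $1-c$ multiplies $W_c$ by $1-\alpha_c\le2^{-\alpha_c}$.
- Assigning $c$ without a mark leaves $W_c$ unchanged.
- Assigning $c$ with bonus $g$ multiplies $W_c$ by at most $1+2^g\alpha_c\le1+1/K_c\le2^{2/K_c}$.

Steps of the third kind add at most $2|S_c|/K_c\le4\ell_c$ to $\log W_c$ in total. Summing the changes gives the second claim. □

**Theorem 2 (Correctness of the search).** If the cross-intersecting families $F_0,F_1$ have a gap, the search returns one. Otherwise it reports that none exists.

*Proof.* Every returned string has been tested, so we need only show that an existing gap leads to a successful test.

Walk down the tree through nodes that extend to a gap. At a light node, take the plain child whenever it extends to a gap. Let $y$ be the leaf reached. If $y$ has length $n$, it is a gap and is tested. Otherwise $\Lambda_c\ge K_c\ell_c$ for some $c$.

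Among the gaps extending $y$, choose $x$ with the fewest coordinates equal to $1-c$. Let $U$ be the set of coordinates that are unassigned in $y$ and equal to $1-c$ in $x$. We find a witness set for each coordinate in $U$ and in $S_c$.

For $v\in U$, flipping $x_v$ gives a string that is not a gap, by the choice of $x$. A violated set must contain $v$. Hence there is $A_v\in F_c$ such that $x$ is identically $c$ on $A_v-v$. In particular, $y$ assigns $1-c$ to no coordinate of $A_v$. By Lemma 2,

$$\sum_{u\in A_v\cap S_c}g_u=\log w_c(A_v)\le5\ell_c\le\frac5{K_c}\Lambda_c.\tag{2}$$

For $u\in S_c$, flipping $x_u$ gives an extension of a plain child that the walk rejected. This is not a gap either. Hence there is $B_u\in F_{1-c}$ such that $x$ is identically $1-c$ on $B_u-u$.

The sets $A_v$ and $B_u$ intersect. They can do so only in $u$ or $v$, since $x$ takes opposite values on their other coordinates. Therefore

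$$v\notin B_u\ \Longrightarrow\ u\in A_v.\tag{3}$$

Draw $u\in S_c$ with probability $g_u/\Lambda_c$. By (2) and (3), a given $v\in U$ lies outside $B_u$ with probability at most $5/K_c$. After $\rho_c$ independent draws, the expected number of uncovered coordinates of $U$ is at most $n(5/K_c)^{\rho_c}<1$.

Thus some family $\mathcal B$ of at most $\rho_c$ sets $B_u$ covers $U$. Each $u\in S_c$ is assigned in $y$, so every unassigned coordinate of $B_u$ belongs to $U$. The completion of $y$ by $\mathcal B$ is therefore exactly $x$. □

The next lemma uses the time order of a period to limit the number of distinct repair sets.

**Lemma 3.** Suppose that $E$ explains period $i$ and $E-e$ does not.

(a) Every set that explains $i$ meets $R_i(E,e)$.

(b) $R_i(E,e)=\Gamma\setminus(E-e)$, where $\Gamma$ belongs to a family of at most $(t+1)^{2t}$ subsets of $P$ that depends only on $T$.

*Proof.* Assign the messages of $i$ to distinct candidate pairs in $E$. Some message $m_0$ receives $e$. Cancel this one assignment. Let $J$ be the set of messages reachable from $m_0$, including $m_0$, by repeatedly moving from a message to one of its candidate pairs and then to the message assigned to that pair. Put $\Gamma=\bigcup_{m\in J}C(m)$.

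If $f\in\Gamma$ is unassigned, there is an augmenting path from $m_0$ to $f$, so $E-e+f$ explains $i$. This has two consequences. First, $\Gamma\setminus(E-e)\subseteq R_i(E,e)$. Second, every pair in $\Gamma\cap(E-e)$ is assigned, necessarily to a message in $J-m_0$. Hence $|\Gamma\cap(E-e)|<|J|$.

Any set that explains $i$ has at least $|J|$ pairs in $\Gamma$, and so meets $\Gamma\setminus(E-e)$. This proves (a). Applied to the sets $E-e+f$, it also shows that $R_i(E,e)=\Gamma\setminus(E-e)$.

Order the tasks that run in $i$ by decreasing start time, and put the other tasks last. For each $s$ and $m$, the set $\{r:(s,r)\in C(m)\}$ is an initial segment of this order. So is $\{r:(s,r)\in\Gamma\}$. Thus $\Gamma$ is determined by an order of $T$ and $t$ segment lengths. There are at most $t!\,(t+1)^t\le(t+1)^{2t}$ possibilities. □

**Theorem 3 (Optimality and completeness).** The exchange algorithm outputs each member of $D^*$ exactly once, and outputs nothing else.

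*Proof.* By Lemma 1, it suffices to show that it lists the minimal feasible sets without repetition. This is clear if $P$ is infeasible, so assume that $P$ is feasible.

The families in step 1 are cross-intersecting. Indeed, a feasible $E'$ that avoids $e$ meets each $R_i(E,e)$ by Lemma 3. The common pair is neither $e$ nor a member of $E-e$, so it lies in $E'\setminus E$. Theorem 2 therefore applies.

Let $X$ be a gap for $(E,e)$. Since $X$ meets every repair set, $(E-e)\cup X$ is feasible. If this set contained some $E'\in\mathcal L$, we would have $e\notin E'$ and $E'\setminus E\subseteq X$, which is impossible for a gap. Hence each successful round adds a new minimal feasible set.

Now suppose that a minimal feasible set $E^*$ is missing from $\mathcal L$. Choose $E\in\mathcal L$ to minimize $|E\setminus E^*|$. Distinct minimal sets are incomparable, so there is $e\in E\setminus E^*$. We claim that $E^*$ is a gap for $(E,e)$.

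It avoids $e$ and meets every member of $F_0$ by Lemma 3. If it contained $E'\setminus E$ for some $E'\in\mathcal L$ avoiding $e$, then $E'\setminus E^*\subseteq(E\setminus E^*)-e$, contradicting the choice of $E$. This proves the claim, so the algorithm cannot stop while a set is missing. □

**Lemma 4.** Put $Q=K_0\ell_0+K_1\ell_1$. The search tree has at most $2^{22Q+2}$ leaves, and the search takes time

$$2^{O\left(Q\;+\;\ell_1\frac{\log n}{\log K_0}\;+\;\ell_0\frac{\log n}{\log K_1}\right)}.\tag{4}$$

*Proof.* Consider a random walk down the tree. At a heavy node, each child has probability $1/2$. At a light node with bonus $g$, the marking child has probability $2^{-g}$. Define the *cost* of a step to be minus the logarithm of its probability. We bound the cost of any path from the root to a leaf.

The steps that mark a coordinate cost $\Lambda_0+\Lambda_1\le2Q$ in total, by Lemma 2.

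We claim that any other step, assigning the value $1-c$, costs at most $4K_c\alpha_c+2/n$. At a heavy node, both sides have $K_c\alpha_c>1/2$ and the cost is 1, so the claim holds. At a light node the step goes to the plain child, so the chosen side is $c$. Its cost is

$$-\log(1-2^{-g})\le2\cdot2^{-g}.$$

If $g=\ell_c$, this is at most $2/n$. Otherwise maximality of $g$ gives $2^{g+1}K_c\alpha_c>1$, and the cost is at most $4K_c\alpha_c$.

Since $W_c\ge1$, Lemma 2 bounds the sum of $\alpha_c$ over steps assigning $1-c$ by $5\ell_c$. A path has at most $n$ steps, so its unmarked steps cost at most $20Q+2$.

Every leaf is therefore reached with probability at least $2^{-22Q-2}$. These probabilities sum to 1, which bounds the number of leaves. A leaf tests at most $2^{\ell_1\rho_0}+2^{\ell_0\rho_1}$ completions, and $\rho_c=O(1+\log n/\log K_c)$ because $K_c\ge10$. Each test and each weight computation takes time $2^{O(Q)}$. This gives (4). □

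**Theorem 4 (Running time).** For every trace, $D^*$ can be listed deterministically within each of the following time bounds:

(a) $N^{O(\log t/\log\log t)}$;

(b) $2^{O(t^{1+\varepsilon})}N^{O(1)}$ for any fixed $\varepsilon>0$, with constants depending on $\varepsilon$;

(c) $N^{O(\sqrt{\log N/\log\log N})}$.

In particular, for any fixed $\delta\in(0,1)$, time polynomial in $N$ suffices for traces with $t\le(\log N)^{1-\delta}$.

*Proof.* There are at most $|D^*|$ rounds, each with at most $t^2|D^*|$ gap searches. All other work is polynomial in $N$. In each search, $n\le t^2$, the family $F_0$ has at most one set per period, and $|F_1|\le|D^*|$. Thus $\ell_0,\ell_1=O(\log N)$.

For (a), take $K_0=K_1=10+\lceil\sqrt{\log t}\,\rceil$. The exponent in (4) is

$$O\Big(\log N\Big(\sqrt{\log t}+\frac{\log t}{\log\log t}\Big)\Big)=O\Big(\log N\,\frac{\log t}{\log\log t}\Big).$$

For (b), Lemma 3(b) gives the further bound $\ell_0=O(t\log t)$. We may assume that $\varepsilon$ is rational. Take $K_0=\lceil10t^{\varepsilon/2}\rceil$ and $K_1=10$. The terms of (4) involving $\ell_0$ sum to

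$$O(t^{1+\varepsilon/2}\log t+t\log^2t)=O(t^{1+\varepsilon}).$$

The terms involving $\ell_1$ sum to $O((1+1/\varepsilon)\log N)$. This proves (b). Taking $\varepsilon=\delta$ gives the final assertion, since $(1-\delta)(1+\delta)<1$.

For (c), we use [2, Theorem 1.1]. It takes two families $F_0,F_1$ of total encoding size $S$, neither containing two comparable sets. In deterministic time $S^{O(\sqrt{\log S/\log\log S})}$, it finds a set with exactly one of the properties "meets every member of $F_0$" and "contains a member of $F_1$", or reports that none exists. For cross-intersecting families, such sets are exactly the gaps. Discarding nonminimal members of either family preserves the gaps. We may therefore use this procedure in step 2, with $S=N^{O(1)}$. □

Theorem 4(a) matches Theorem 1(b) for every admissible $f$. The last three rows of the table in Section 1 follow by taking $f(L)$ to be $\lceil a'\log L\rceil$ with rational $1<a'<a$, a regular function of order $L^a$ with a small constant factor, and $\lceil\sqrt{L\log L}\,\rceil$, respectively. The last row uses Theorem 4(c).

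Both theorems apply to hypergraph dualization. A hypergraph with $n$ vertices and nonempty edges becomes a trace with $n+1$ tasks by the period construction in Theorem 1, and the hard traces all have this form. Its minimal hitting sets can thus be listed in time $N^{O(\log n/\log\log n)}$, and this is optimal under ETH throughout the same range.

Whether a trace has a unique most specific hypothesis can be decided in polynomial time. For feasible $P$, uniqueness holds exactly when $P-e$ is infeasible for every $e\in\mathrm{Shrink}(P)$, since this says that every feasible set contains $\mathrm{Shrink}(P)$. The heuristic with bound 1, recommended in [3] for such traces, need not find that hypothesis. On the periods $t_1\,t_2\,m\,t_3$ and $t_1\,m\,t_3$, the only minimal feasible set is $\{13\}$. The heuristic merges $13$ and $23$ in the first period and keeps both.

## 5. Conclusion

All most specific dependency hypotheses of a trace can be listed in time $N^{O(\log t/\log\log t)}$, and in time polynomial in $N$ when $t\le(\log N)^{1-\delta}$. Under ETH, for regular bounds on $\log t$ with $t\ge(\log N)^{1+\delta}$, the optimal exponent has order

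$$\min\left\{\frac{\log t}{\log\log t},\ \sqrt{\frac{\log N}{\log\log N}}\right\}.$$

We have not determined the exponent in the transition range $t=(\log N)^{1+o(1)}$. We have also not implemented the algorithm or optimized its constants, so its performance on industrial traces remains to be studied.

## References

[1] E. Boros, K. Elbassioni, V. Gurvich, and L. Khachiyan. Matroid intersections, polymatroid inequalities, and related problems. In *MFCS*, 2002.

[2] K. Elbassioni, R. Gajjala, and S. Ray. Monotone Boolean duality testing in $N^{O(\sqrt{\log N/\log\log N})}$ time. arXiv:2612.11633, 2026.

[3] T. H. Feng, L. Wang, W. Zheng, S. Kanajan, and S. A. Seshia. Automatic model generation for black box real-time systems. Technical Report UCB/EECS-2006-117, University of California, Berkeley, 2006.

[4] M. L. Fredman and L. Khachiyan. On the complexity of dualization of monotone disjunctive normal forms. *Journal of Algorithms*, 21(3):618–628, 1996.

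[5] Y. Freund, R. E. Schapire, Y. Singer, and M. K. Warmuth. Using and combining predictors that specialize. In *STOC*, 1997.

[6] O. Iegorov and S. Fischmeister. Mining task precedence graphs from real-time embedded system traces. In *RTAS*, 2018.

[7] R. Impagliazzo, R. Paturi, and F. Zane. Which problems have strongly exponential complexity? *Journal of Computer and System Sciences*, 63(4):512–530, 2001.

[8] Y. Kobayashi, K. Kurita, and K. Wasa. An ETH-based quasipolynomial lower bound for Dualization. arXiv:2610.11473, 2026.

[9] E. L. Lawler, J. K. Lenstra, and A. H. G. Rinnooy Kan. Generating all maximal independent sets: NP-hardness and polynomial-time algorithms. *SIAM Journal on Computing*, 9(3):558–565, 1980.

[10] A. Mary. Lower bounds for minimal-transversal enumeration of bounded-dimension hypergraphs and the maximum minimal hitting set problem. arXiv:2610.28012, 2026.

[11] T. M. Mitchell. Generalization as search. *Artificial Intelligence*, 18:203–226, 1982.

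[12] R. Paturi, P. Pudlák, and F. Zane. Satisfiability coding lemma. In *FOCS*, 1997.
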